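\documentclass{article}
\usepackage{amsmath, amsfonts, amsthm}
\usepackage{times}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\DS}{DS}
\DeclareMathOperator{\MDS}{MDS}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\acc}{acc}

\begin{document}

\title{On the Characterization of Multiclass Learning by the DS Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiclass learning, a learner sees points labeled by an unknown member of a known class and must predict the labels of new points. Over discrete distributions, the PAC learnable classes are exactly those of finite DS dimension, however many labels there are. The learners behind this theorem come from a compactness argument, and it has been open whether they can be made measurable when there are uncountably many labels.

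We show that they cannot. We construct a compact class of continuous functions with DS dimension one on which every universally measurable learner has error one, at every sample size. If arbitrary learners are allowed, the learnability of this class is independent of ZFC, and so is the DS characterization itself. The same phenomenon occurs in realizable regression with the absolute loss. Finally, we define a measure-theoretic DS dimension whose finiteness is necessary for measurable learning and, under the continuum hypothesis, also sufficient.
\end{abstract}

\section{Introduction}

This paper asks whether the combinatorial characterization of multiclass learning remains true when labels range over an uncountable set. Such labels are common: the quantity to be predicted may be a price, a location, or a physical measurement. In particular, noise-free regression is a problem of this kind, and its theory is built on that of multiclass learning.

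With two labels, a suitably measurable class is Probably Approximately Correct (PAC) learnable exactly when its VC dimension is finite~\cite{BEHW}. The search for an analogue with infinitely many labels goes back to Natarajan~\cite{Natarajan}. Daniely and Shalev-Shwartz~\cite{DS} introduced what is now called the DS dimension and proved that learnability forces it to be finite. Brukhim et al.~\cite{BCDMY} proved the converse, and Pabbaraju~\cite{Pabbaraju} recently found the optimal dependence of the sample complexity on this dimension. Attias et al.~\cite{AHKKV} gave a related characterization of realizable regression.

All of these upper bounds orient a one-inclusion graph~\cite{HLW}. When the graph is infinite, the orientation is obtained by compactness. This is harmless over discrete distributions, but otherwise it is unclear whether the event that the learner succeeds has a probability at all. Hanneke, Moran, and Zhang~\cite{HMZ} require learners to be universally measurable, and they prove the characterization, along with its extension to universal rates, for countably many labels. They leave uncountable label spaces open and name the measurability of the learner as the main difficulty. We show that this difficulty cannot be overcome, because the characterization fails there.

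Measurability has been studied before for two labels. Blumer et al.~\cite{BEHW} used the continuum hypothesis (CH) to find a badly behaved class of VC dimension one on which \emph{some} consistent learner fails, and Campos et al.~\cite{CFR} removed the need for CH. Pestov~\cite{Pestov} showed under Martin's axiom that a well-chosen consistent learner still succeeds. Our class, by contrast, is jointly continuous in the point and in a compact parameter, and \emph{every} measurable learner fails on it.

Ben-David et al.~\cite{BHMSY} showed that learnability in their model of estimating the maximum (EMX) can be independent of the ZFC axioms. Independence has since been found for learning from label proportions~\cite{FR}, bandits~\cite{HY}, proper multiclass learning~\cite{ADDST}, and deterministic proper learning from positive examples~\cite{BMM}. Each of these models restricts the learner's output or its feedback. We restrict neither. We use independence to rule out a characterization, following Fish and Reyzin~\cite{FR} for label proportions. They split learning into a step governed by a finite dimension and a step that is an EMX problem, obtain independence from the second step, and conclude that no VC-like characterization is available. Our upper bound has a similar split in the opposite order: an EMX step finds a countable subclass, and the dimension takes care of the rest. The lower bound needs a new construction, since EMX lower bounds use finitely supported distributions and over those the DS characterization is true.

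Our results are as follows. Section~\ref{sec:model} defines the model. In Section~\ref{sec:ind}, we prove that under CH every class of Borel functions with finite DS dimension is PAC learnable. We then construct a class $H^*$ of DS dimension one that no learner can learn if Freiling's axiom of symmetry~\cite{Freiling} holds. The DS characterization is therefore independent of ZFC.

In Section~\ref{sec:meas}, we show in ZFC that measurable learners fail completely on $H^*$, so the theorem of Hanneke et al.\ does not extend to uncountable label spaces. Section~\ref{sec:reg} carries both results over to regression, and the independence result to distribution learning. Finally, Section~\ref{sec:learnable} gives a dimension that does characterize measurable learning. Its necessity is proved in ZFC and its sufficiency under CH.

\section{Model and dimension}\label{sec:model}

The domain $X$ and the label set $Y$ are Polish spaces, and a class $H$ is a set of Borel functions $X\to Y$. As in~\cite{BHMvHY,HMZ}, the class is \emph{measurable} if $H=\{h_\theta:\theta\in\Theta\}$ for a Polish space $\Theta$ and a Borel map $(\theta,x)\mapsto h_\theta(x)$. For $\bar x\in X^m$, we write $S_h(\bar x)$ for the labeled sample $(x_i,h(x_i))_{i\le m}$ and $H|_{\bar x}\subseteq Y^m$ for the set of labelings of $\bar x$ by $H$. We refer to Kechris~\cite{Kechris} for standard descriptive set theory.

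A \emph{learner} is any map $A$ from labeled samples to functions $X\to Y$. The \emph{error} of a function $g$, for a target $h$ and a distribution $D$, is the outer $D$-measure of $\{x:g(x)\ne h(x)\}$.

\begin{definition}[PAC learnable]\label{def:pac}
A class $H$ is {\bf PAC learnable} if for all $\epsilon,\delta>0$ there are a sample size $m$ and a learner $A$ with the following property. For every $h\in H$ and every Borel distribution $D$ on $X$, there is a Borel set $G\subseteq X^m$ with $D^m(G)\ge 1-\delta$ such that $A(S_h(\bar x))$ has error at most $\epsilon$ for all $\bar x\in G$.
\end{definition}

This asks only for enough regularity to give the guarantee a meaning. A learner is \textbf{measurable} if $(S,x)\mapsto A(S)(x)$ is universally measurable, that is, measurable for the completion of every Borel distribution. If the learners in Definition~\ref{def:pac} can be chosen measurable, we call $H$ \textbf{measurably PAC learnable}.\footnote{Our lower bounds also cover randomized learners: append the random seed to $\bar x$ throughout.}

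\begin{definition}[DS dimension~\cite{DS,BCDMY}]
A set $F\subseteq Y^d$ is a {\bf pseudo-cube} if it is finite and nonempty and, for each $f\in F$ and $i\in[d]$, some $g\in F$ differs from $f$ exactly in coordinate $i$. The dimension $\DS(H)$ is the supremum of the $d$ such that $H|_{\bar x}$ contains a pseudo-cube for some $\bar x\in X^d$.
\end{definition}

We use the following two facts, in which measurability plays no part.

\begin{theorem}[\cite{DS,BCDMY}]\label{thm:known}
Every PAC learnable class has finite DS dimension. Conversely, for all $d$ and $\gamma>0$ there is an $m$ such that every finite class on a finite domain with DS dimension at most $d$ has a learner that uses $m$ examples and has expected error at most $\gamma$, for every target and distribution.
\end{theorem}

The second fact has a familiar leave-one-out form.

\begin{lemma}\label{lem:finite}
For all $d$ and $\gamma>0$ there is an $n_0=n_0(d,\gamma)$ with the following property. If $n\ge n_0$ and $F\subseteq Y^n$ is finite with $\DS(F)\le d$, then there are sets $E_f\subseteq[n]$ for $f\in F$, each of size at most $\gamma n$, such that $i\in E_f\cup E_g$ whenever $f$ and $g$ differ exactly in coordinate $i$.
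\end{lemma}
\begin{proof}
Take $m$ from Theorem~\ref{thm:known} for error $\gamma/4$, let $n_0=2m$, and run the learner under the uniform distribution on $[n]$. Put $i$ in $E_f$ if, with target $f$ and given that $i$ is not sampled, the learner errs at $i$ with probability at least $1/2$. Each $i$ goes unsampled with probability at least $1/2$, so $|E_f|/(4n)\le\gamma/4$. If $f$ and $g$ differ exactly at $i$, they produce the same data whenever $i$ is not sampled, so $i\in E_f\cup E_g$.
\end{proof}

To predict coordinate $i$ of a target $g$ from its other coordinates, we can use any $f$ that fits those coordinates and has $i\notin E_f$. This is correct unless $i\in E_g$.

\section{Comparing PAC learning to the DS dimension}\label{sec:ind}

Does finite DS dimension imply learnability in the sense of Definition~\ref{def:pac}? We first show that it does under CH. We begin with countable classes, where the compactness argument can be made Borel.

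\begin{lemma}\label{lem:countable}
Let $H$ be countable with $\DS(H)\le d$, and let $n\ge n_0(d,\gamma)$. There is a Borel learner on $n-1$ examples that makes at most $\gamma n$ leave-one-out mistakes on every $n$ examples consistent with $H$. In particular, $H$ is measurably PAC learnable.
\end{lemma}
\begin{proof}
List $H$ as $h_1,h_2,\ldots$. For $\bar x\in X^n$, call a sequence $E_1,E_2,\ldots\subseteq[n]$ \emph{valid} if every $|E_a|\le\gamma n$, and $i\in E_a\cup E_b$ whenever the labelings of $\bar x$ by $h_a$ and $h_b$ differ exactly at $i$. By Lemma~\ref{lem:finite} there are valid sequences of every finite length, so by K\H{o}nig's lemma there is an infinite one. The infinite valid sequences form a compact set. Let $(E_a(\bar x))_a$ be the lexicographically least. A finite string extends to an infinite valid sequence exactly when it has valid extensions of every finite length, and this is a Borel condition on $\bar x$. So each $E_a(\bar x)$ is a Borel function of $\bar x$.

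Fix a Borel linear order on $X$. If the test point $x$ occurs in the sample, the learner repeats its label. Otherwise it sorts the $n$ points into a tuple $\bar x$, in which $x$ has some position $i$. It predicts $h_a(x)$ for the first $a$ such that $h_a$ fits the sample and $i\notin E_a(\bar x)$, and a fixed label if there is no such $a$. The tuple $\bar x$ does not depend on which point is left out, so if $h_b$ fits all $n$ examples, mistakes occur only at positions in $E_b(\bar x)$. By exchangeability the expected error is at most $\gamma$, and Markov's inequality gives the last claim.
\end{proof}

We now add the EMX step, which has an analogue in Fish and Reyzin~\cite{FR}. Countable subsets of a set of size $\aleph_1$ have a simple EMX learner~\cite{BHMSY}: return the initial segment that ends at the largest observation. We feed it the first consistent hypothesis of each block of data, which is the rule studied by Pestov~\cite{Pestov}.

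\begin{theorem}\label{thm:ch}
Every class of at most $\aleph_1$ Borel functions with finite DS dimension is PAC learnable. Hence, under CH, a class is PAC learnable if and only if its DS dimension is finite.
\end{theorem}
\begin{proof}
Well-order $H$ so that each segment $H_g=\{f:f\le g\}$ is countable. Let $\gamma=\epsilon\delta/2$, $n=n_0(\DS(H),\gamma)$, and $K=\lceil 1/\gamma\rceil$. The learner takes $K$ blocks of $n$ examples, finds the first hypothesis consistent with each block, and lets $g$ be the largest of these. It then runs the learner of Lemma~\ref{lem:countable} for $H_g$ on $n-1$ further examples.

Fix a target $h$ and a distribution $D$. The first hypothesis consistent with a block lies in the countable set $H_h$, and it takes each value on a Borel set of blocks. So for this target the prediction is a Borel function of the sample points and the test point.

The last $n-1$ examples and the test example form one more block. The $K+1$ blocks are i.i.d., so the last is inconsistent with $H_g$ with probability at most $1/(K+1)$. Given the first $K$ blocks, Lemma~\ref{lem:countable} and exchangeability bound by $\gamma$ the probability that the last block is consistent with $H_g$ and the prediction is wrong. The expected error is thus at most $\epsilon\delta$, and Markov's inequality gives the required Borel set.

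There are only $2^{\aleph_0}$ Borel functions, so the second claim follows from this and Theorem~\ref{thm:known}.
\end{proof}

\subsection{A hard class of dimension one}\label{sec:class}

For two points $x,x'$, view the pairs $(h(x),h(x'))$ as the edges of a bipartite graph. We want all of these graphs to be forests. We also want two independent random hypotheses to agree on a sample that looks uniformly random to each of them. To destroy cycles we add parity constraints, as in the construction of graph covers~\cite{GT}. For each potential cycle, a vector $u$ supplies the constraint for most pairs of points, and a vector $w$ supplies it for the remaining pairs.

We build finite sets $\Theta_n,X_n,Y_n$ and maps $h^n:\Theta_n\times X_n\to Y_n$. Start with $|\Theta_0|=4$, $|X_0|=2$, and $|Y_0|=1$. Each level appends finitely many coordinates to the previous one, and we write $\theta|n$ and $x|n$ for the prefixes at level $n$.

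A \emph{test} at level $n$ is a tuple $\tau=(p,p',c_1,\ldots,c_L)$, where $p\neq p'$ are in $X_n$, $L\ge4$, and $c_1,\ldots,c_L\in\Theta_n$ are distinct. Let $T_n$ be the finite set of tests, and let $\mathbb F$ be the field with $2^{|\Theta_n|}$ elements. Each test has two associated functions.
\begin{itemize}
\item An injection $s:\Theta_n\to\mathbb F$ with $\sum_{j=1}^L s(c_j)=0$. To obtain one, send the elements other than $c_1$ to vectors that are linearly independent over $\mathbb F_2$, and set $s(c_1)=\sum_{j\ge2}s(c_j)$.
\item The function $t:\Theta_n\to\mathbb F_2\subseteq\mathbb F$ that equals $1$ at $c$ exactly when $h^n(c,p)=h^n(c_1,p)$ and $h^n(c,p')=h^n(c_1,p')$.
\end{itemize}
Choose $N$ with $|T_n|(15/16)^N\le 2^{-n}$, and let $Q$ be the set of ordered pairs of disjoint subsets of $[N]$.

At level $n+1$, a parameter $\theta$ gains one \emph{spare bit} and, for each test, vectors $u\in\mathbb F_2^N$ and $w\in\mathbb F^Q$. A point $x$ gains, for each test, vectors $r\in[4]^N$ and $\rho\in\mathbb F^Q$. We use $r$ only through the set $B=\{j:r_j=1\}$. The label $h^{n+1}(\theta,x)$ consists of $h^n(\theta|n,x|n)$ and, for each test, a table indexed by $[N]\sqcup Q$. With $c=\theta|n$, the table is filled as follows.
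\[
\begin{array}{l|l|l}
 & \text{for each } j\in B & \text{for each } C\subseteq[N]\setminus B\\ \hline
x|n=p & \text{entry } j \text{ is } u_j & \text{entry }(B,C)\text{ is } w_{B,C}+s(c)\rho_{B,C}\\
x|n=p' & \text{entry } j \text{ is } u_j+t(c) & \text{entry }(C,B)\text{ is } w_{C,B}+s(c)\rho_{C,B}+t(c)
\end{array}
\]
All other entries are blank, as is the whole table if $x|n\notin\{p,p'\}$. Which entries are blank depends only on $x$.

In the limit we get compact products $\Theta,X,Y$ of finite sets and a continuous map $(\theta,x)\mapsto h_\theta(x)$. Let $H^*=\{h_\theta:\theta\in\Theta\}$ and write $S_\theta$ for $S_{h_\theta}$. Let $\nu$ and $\mu$ be the uniform product measures on $\Theta$ and $X$.

\begin{lemma}\label{lem:dim}
If $\theta\ne\theta'$, then $h_\theta(x)\ne h_{\theta'}(x)$ for $\mu$-almost every $x$. Moreover, $\DS(H^*)=1$.
\end{lemma}
\begin{proof}
Take any $n$ at which $c=\theta|n$ and $c'=\theta'|n$ differ. Condition on $x|n=p$, fix a test that begins with $p$, and condition on its set $B$. The entries $(B,\emptyset)$ of the two labels differ by a constant plus $(s(c)+s(c'))\rho_{B,\emptyset}$, which is uniform on $\mathbb F$. So the measure of the set where the labels agree is at least halved at every such level, which proves the first claim. In particular, $\DS(H^*)\ge1$.

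A pseudo-cube of dimension at least two yields one of dimension two when the other coordinates are fixed. This is a finite bipartite graph of minimum degree at least two, so it contains a cycle. Thus if $\DS(H^*)\ge2$, there are points $x\ne x'$ and parameters $\theta_1,\ldots,\theta_L$ with $L\ge4$ such that the pairs $(h_{\theta_j}(x),h_{\theta_j}(x'))$ are distinct, while each label that occurs at $x$ occurs exactly twice there, and likewise at $x'$. In characteristic two, every nonblank entry at $x$ or at $x'$ therefore sums to zero over $j$.

Choose $n$ so large that $p=x|n$ and $p'=x'|n$ differ and the $L$ pairs are already distinct at level $n$. With $c_j=\theta_j|n$, the tuple $(p,p',c_1,\ldots,c_L)$ is a test, and
\[\sum_j s(c_j)=0,\qquad \sum_j t(c_j)=1.\]
For this test, let $u^j,w^j$ be the vectors of $\theta_j$, and let $B,B'$ be the sets of $x,x'$. If some $k$ lies in $B\cap B'$, then entry $k$ gives $\sum_j u^j_k=0$ at $x$ and $\sum_j u^j_k=1$ at $x'$. If $B$ and $B'$ are disjoint, then entry $(B,B')$ gives $\sum_j w^j_{B,B'}=0$ at $x$ and $\sum_j w^j_{B,B'}=1$ at $x'$. Either way we have a contradiction.
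\end{proof}

For $n\ge1$, call $c,c'\in\Theta_n$ \emph{twins} if they differ exactly in their last spare bit. Twins have the same labels at level $n$. Let $\nu_c$ be $\nu$ conditioned on the prefix $c$, and let $\eta(m,n)=(m^2+2)2^{-n}$.

\begin{lemma}\label{lem:coupling}
For all $m$ and all twins $c,c'\in\Theta_n$, there are pairwise independent random variables $a\sim\nu_c$, $b\sim\nu_{c'}$, and $\bar x\sim\mu^m$ such that
\[\mathbb P[S_a(\bar x)\ne S_b(\bar x)]\le\eta(m,n).\]
\end{lemma}
\begin{proof}
Set $a|n=c$ and $b|n=c'$, and draw $x_1|n,\ldots,x_m|n$ uniformly and independently. To pass from level $k\ge n$ to level $k+1$, first draw the new coordinates of $\bar x$ uniformly. From these, the past, and fresh randomness, we will define a vector $v$ that is uniform given the past. Then draw the new coordinates of $a$ uniformly and independently of everything so far, and add $v$ to them to get the new coordinates of $b$. Given the past, the new coordinates of any two of $a,b,\bar x$ are then uniform and independent. This gives the stated laws and the pairwise independence.

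Write $\alpha=a|k$ and $\beta=b|k$, and note that $\alpha\neq\beta$. Call level $k$ \emph{good} if the prefixes $x_i|k$ are distinct and $h^k(\alpha,x_i|k)=h^k(\beta,x_i|k)$ for all $i$. If it is not good, let $v$ be fresh and uniform. If it is good, let the spare bit of $v$ be fresh and uniform, and treat each test $(p,p',\ldots)\in T_k$ separately as follows.

Say that $p$ is \emph{occupied} if $x_i|k=p$ for some $i$, which is then unique. Let $(B,\rho)$ be the new coordinates of that point for this test. If $p$ is unoccupied, draw $(B,\rho)$ afresh from the same distribution. Define $(B',\rho')$ in the same way from $p'$. Put
\[\sigma=s(\alpha)+s(\beta)\ne0,\qquad e=\begin{cases}t(\alpha)+t(\beta)&\text{if $p'$ is occupied,}\\0&\text{otherwise.}\end{cases}\]
If both prefixes are occupied, then goodness gives $t(\alpha)=t(\beta)$. So $e=0$ whenever $p$ is occupied. Let $\xi_1,\ldots,\xi_N$ be fresh independent bits, each equal to $1$ with probability $8/9$. The parts of $v$ that are added to $u$ and to $w$ are
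\[
v_j=\begin{cases}e& j\in B\cup B',\\ e+\xi_j&\text{otherwise,}\end{cases}
\qquad
v_{C,C'}=\begin{cases}\sigma\rho_{C,C'}+e& C=B,\\ \sigma\rho'_{C,C'}+e&\text{otherwise.}\end{cases}
\]
The bits $v_j$ are independent, and each differs from $e$ with probability $\frac9{16}\cdot\frac89=\frac12$. Given $B$, $B'$, and $\xi$, the entries $v_{C,C'}$ are independent and uniform. Different tests use independent randomness, so $v$ is uniform.

Now compare the tables of $a$ and $b$ for this test. At a sample point with prefix $p$ we have $e=0$. The entries $j\in B$ therefore agree, and entry $(B,C)$ for $b$ is
\[w_{B,C}+\sigma\rho_{B,C}+s(\beta)\rho_{B,C}=w_{B,C}+s(\alpha)\rho_{B,C},\]
the same as for $a$. At a sample point with prefix $p'$, the entries $j\in B'$ agree because $e+t(\beta)=t(\alpha)$. Suppose that $B\cap B'\ne\emptyset$. Then every $C$ disjoint from $B'$ differs from $B$, so entry $(C,B')$ for $b$ is
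\[w_{C,B'}+\sigma\rho'_{C,B'}+e+s(\beta)\rho'_{C,B'}+t(\beta)=w_{C,B'}+s(\alpha)\rho'_{C,B'}+t(\alpha),\]
again the same as for $a$. At all other sample points both tables are blank.

A good level is thus followed by a good level unless $B\cap B'=\emptyset$ for some test, which has probability at most $|T_k|(15/16)^N\le2^{-k}$. Level $n$ is good except with probability $m^2/|X_n|\le m^22^{-n}$. A union bound over the levels finishes the proof.
\end{proof}

\subsection{Independence from ZFC}

A learner cannot be right about both $a$ and $b$ when they give it the same sample. To turn this into a lower bound we must average over the target, which Fubini's theorem does not permit for an arbitrary learner. The following axiom takes its place.

\begin{definition}[Freiling~\cite{Freiling}]
The {\bf axiom of symmetry} for null sets states that whenever a Lebesgue null set $Z(x)$ is assigned to each $x\in[0,1]$, there are $x,y$ with $x\notin Z(y)$ and $y\notin Z(x)$.
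\end{definition}

This axiom is consistent with ZFC if ZFC is consistent. In the random real model there is a non-null set $T$ of size $\aleph_1$, while no $\aleph_1$ null sets cover $[0,1]$~\cite{BJ}. There we can choose $y\notin\bigcup_{x\in T}Z(x)$ and then $x\in T\setminus Z(y)$.

We use the axiom in the following form. Let $U,V$ be atomless standard Borel probability spaces, and let $E,E'\subseteq U\times V$. If $\{y:(x,y)\in E\}$ is conull for every $x$, and $\{x:(x,y)\in E'\}$ is conull for every $y$, then $E\cap E'\ne\emptyset$. To see this, identify both spaces with $[0,1]$ and let $Z(z)$ be the union of the complements of the two sections at $z$. The next proof passes from averages to conull sets by the law of large numbers, a device from the study of strong Fubini properties; see~\cite{Freiling,CL}.

\begin{lemma}\label{lem:confuse}
Let $2\delta+\eta(m,n)<1$ and let $c,c'\in\Theta_n$ be twins. Suppose each $\theta\in\Theta$ is assigned a $\mu^m$-measurable set $G_\theta$ of measure at least $1-\delta$. Assume either that $\{(\theta,\bar x):\bar x\in G_\theta\}$ is universally measurable or that the axiom of symmetry holds. Then there are $a$ extending $c$, $b$ extending $c'$, and $\bar x\in G_a\cap G_b$ with $S_a(\bar x)=S_b(\bar x)$.
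\end{lemma}
\begin{proof}
In the first case, apply Fubini's theorem and a union bound to the variables of Lemma~\ref{lem:coupling}.

In the second case, shrink each $G_\theta$ to a Borel set of the same measure. Let $\kappa_{a,b}$ be a Borel version of the law of $\bar x$ given $(a,b)$ in Lemma~\ref{lem:coupling}. By pairwise independence, there are conull Borel sets $U_0$ of extensions of $c$ and $V_0$ of extensions of $c'$ such that, as measures,
\[\int\kappa_{a,b}\,d\nu_{c'}(b)=\mu^m\ \text{ for } a\in U_0,\qquad \int\kappa_{a,b}\,d\nu_c(a)=\mu^m\ \text{ for } b\in V_0.\]
Define
\[f_1(a,b)=1-\kappa_{a,b}(G_a),\qquad f_2(a,b)=1-\kappa_{a,b}(G_b),\qquad f_3(a,b)=\kappa_{a,b}\{\bar x:S_a(\bar x)\ne S_b(\bar x)\}.\]
For each $a\in U_0$, the function $f_1(a,\cdot)$ is Borel with mean at most $\delta$. The same holds for $f_2(\cdot,b)$ for each $b\in V_0$. The function $f_3$ is jointly Borel with mean at most $\eta(m,n)$.

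Give $U=U_0^{\mathbb N}$ and $V=V_0^{\mathbb N}$ the product measures, and set $F_i(\bar a,\bar b)=\limsup_k\frac1k\sum_{j\le k}f_i(a_j,b_j)$. We apply the strong law for independent bounded variables three times. For every $\bar a$, we have $F_1\le\delta$ for almost every $\bar b$. For every $\bar b$, we have $F_2\le\delta$ for almost every $\bar a$. Finally, $F_3\le\eta(m,n)$ almost everywhere, so after deleting a Borel null set from $U$ this holds for every $\bar a$ and almost every $\bar b$.

By the axiom of symmetry, some pair $(\bar a,\bar b)$ satisfies all three bounds. Hence $f_1+f_2+f_3<1$ at some $(a_j,b_j)$, and $\kappa_{a_j,b_j}$ gives positive measure to the required samples.
\end{proof}

\begin{theorem}\label{thm:ind}
The class $H^*$ is PAC learnable under CH. Under the axiom of symmetry it is not, even for the single distribution $\mu$ and any $\epsilon,\delta<1/2$. So if ZFC is consistent, the statement that a measurable class is PAC learnable exactly when its DS dimension is finite is independent of ZFC.
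\end{theorem}
\begin{proof}
Under CH, apply Theorem~\ref{thm:ch} and Lemma~\ref{lem:dim}. Under the axiom of symmetry, suppose a learner succeeds with $m$ examples, and let $G_\theta$ be the set that Definition~\ref{def:pac} provides for $h_\theta$ and $\mu$. For large $n$, Lemma~\ref{lem:confuse} gives $a\ne b$ and a sample on which the output has error at most $\epsilon$ for both $h_a$ and $h_b$. These two functions differ almost everywhere, so $1\le2\epsilon$, a contradiction.
\end{proof}

\section{Comparing measurable PAC learning to the DS dimension}\label{sec:meas}

The learner of Theorem~\ref{thm:ch} is measurable separately for each target. If we ask for a measurable learner outright, no additional axiom is needed to rule it out, and the failure is as large as possible.

\begin{theorem}\label{thm:meas}
For every measurable learner $A$ and every $m$, the function $A(S_\theta(\bar x))$ has error $1$ for the target $h_\theta$ and the distribution $\mu$, for $(\nu\times\mu^m)$-almost every $(\theta,\bar x)$.
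\end{theorem}
\begin{proof}
Let $\acc(\theta,\bar x)$ be one minus this error. It is universally measurable. Let $q$ be its mean.

Apply Lemma~\ref{lem:coupling} to a uniformly random $c\in\Theta_k$ and its twin. This gives $(a,b_k,\bar x)$ where both $(a,\bar x)$ and $(b_k,\bar x)$ have law $\nu\times\mu^m$, and $b_k$ first differs from $a$ at level $k$. Realize these triples for $k=n+1,\ldots,n+K$ on one space, by drawing the $b_k$ independently given $(a,\bar x)$. The $b_k$ are distinct.

Except with probability $K\eta(m,n)$, all the $b_k$ give the learner the same sample, and so it returns the same function. The sets where this function agrees with the various $h_{b_k}$ overlap only in null sets, by Lemma~\ref{lem:dim}. In that case $\sum_k\acc(b_k,\bar x)\le1$. Taking expectations gives $Kq\le1+K^2\eta(m,n)$. Letting $n\to\infty$ and then $K\to\infty$ shows that $q=0$.
\end{proof}

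Finitely supported distributions do not help a measurable learner. Let $D$ be uniform on $M$ independent draws from $\mu$. Except with probability $(m+1)^2/M$, the sample and the test point use distinct draws, so some target and some such $D$ give expected error at least $1-(m+1)^2/M$. The learner of Brukhim et al.~\cite{BCDMY} succeeds over these distributions, so no choice of orientations makes it measurable on $H^*$.

For countable $Y$, Hanneke et al.~\cite{HMZ} prove that a measurable class with no infinite DSL tree has a measurable learner with expected error $O(\log^2m/m)$ under each realizable distribution. The only property of DSL trees we need is that their second level contains a two-dimensional pseudo-cube. We can also rule out a repair by another dimension of the usual kind. A \emph{finite pattern} of a class records, for finitely many points and finitely many hypotheses, which hypotheses agree at each point. The DS, Natarajan, and graph dimensions depend only on which finite patterns occur.

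\begin{corollary}\label{cor:patterns}
The class $H^*$ has no infinite DSL tree, but no measurable learner learns it at any rate. Moreover, no property of the set of finite patterns characterizes measurable PAC learnability of measurable classes, and under the axiom of symmetry none characterizes their PAC learnability.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:dim} excludes the tree. By Theorem~\ref{thm:meas}, for each measurable learner almost every target gives expected error $1$ for all $m$ at once. There are countably many finite patterns, so some countable subclass of $H^*$ has the same ones as $H^*$. That subclass is measurably PAC learnable by Lemma~\ref{lem:countable}. Theorems~\ref{thm:meas} and~\ref{thm:ind} now give the remaining claims.
\end{proof}

\subsection{Hardness of regression and distribution learning}\label{sec:reg}

One might suspect that the difficulty comes from demanding exact predictions. It persists for a continuous loss. In \emph{realizable regression} we take $Y=[0,1]$ and replace the error in Definition~\ref{def:pac} by the outer integral of $|g(x)-h(x)|$. The criterion of Attias et al.~\cite{AHKKV} is that a one-inclusion graph dimension be finite at every scale. It holds whenever, for all large $n$, the finite one-inclusion graphs on $n$ points can be oriented with out-degree at most $n/3$. By Lemma~\ref{lem:finite}, every class of finite DS dimension meets this criterion.

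\begin{theorem}\label{thm:reg}
There is a jointly continuous class of $[0,1]$-valued functions with DS dimension one that no measurable learner can learn in realizable regression. Its learnability by arbitrary learners is independent of ZFC, if ZFC is consistent.
\end{theorem}
\begin{proof}
For each level $n$, fix a nonzero $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$, and for each $p\in X_n$ fix a test that begins with $p$. Let $\chi_n(\theta,x)\in\{0,1\}$ be the image under this map of entry $(B,\emptyset)$ of $h_\theta(x)$, in the test fixed for $x|n$. This bit is determined by $n$, $x$, and $h_\theta(x)$. Choose a continuous injection $\iota:Y\to[0,1]$, and on the domain $X\times\mathbb N$ define
\[f_\theta(x,n)=\tfrac23\chi_n(\theta,x)+\tfrac13\iota(h_\theta(x)).\]
Two of these functions agree at $(x,n)$ exactly when the corresponding members of $H^*$ agree at $x$. So the class has DS dimension one. Under CH it is learnable by Theorem~\ref{thm:ch}, since the absolute loss is at most the zero-one loss.

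Suppose a learner achieves $\epsilon<1/12$ and $\delta<1/2$ with $m$ examples, and that either it is measurable or the axiom of symmetry holds. Choose $n$ with $2\delta+\eta(m,n)<1$, and let $D$ be the law of $(x,n)$ for $x\sim\mu$. For a measurable learner let $G_\theta$ be the set of all successful samples, and otherwise use the set in Definition~\ref{def:pac}. Lemma~\ref{lem:confuse} gives $a,b$ with $a|n\ne b|n$ and one output within $\epsilon$ of both $f_a$ and $f_b$. By the first paragraph of the proof of Lemma~\ref{lem:dim}, the bits $\chi_n(a,x)$ and $\chi_n(b,x)$ differ with probability $1/2$. When they do, $|f_a(x,n)-f_b(x,n)|\ge1/3$. Hence $1/6\le2\epsilon$, a contradiction.
\end{proof}

Lechner and Ben-David~\cite{LB} showed that learning a class of distributions in total variation has no finitary characterization. The learnability of one explicit class can in fact be undecidable.

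\begin{corollary}
Let $P_\theta$ be the law of $(x,h_\theta(x))$ for $x\sim\mu$. Under CH, the class $\{P_\theta\}$ can be learned exactly from one example. Under the axiom of symmetry, no sample size suffices to learn it in total variation with $\epsilon,\delta<1/2$.
\end{corollary}
\begin{proof}
Under CH, well-order $\Theta$ in type $\omega_1$ and output $P_\theta$ for the first $\theta$ consistent with the example. Each of the countably many predecessors of the target is consistent with probability zero. Under the axiom of symmetry, apply Lemma~\ref{lem:confuse} and note that distinct $P_\theta$ are at distance $1$.
\end{proof}

\section{Classes that are measurably PAC learnable}\label{sec:learnable}

We now turn to the question of which classes do have measurable learners. By Corollary~\ref{cor:patterns}, the answer has to involve more than finite patterns. It is enough to replace the finite set in the definition of a pseudo-cube by a probability measure. Throughout this section, $H$ is a measurable class.

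\begin{definition}
The class $H$ {\bf shatters $\bar x\in X^d$ in measure} if there is a Borel distribution concentrated on $H|_{\bar x}$ under which, for each $i$, the law of $y_i$ given the other coordinates $y_{-i}$ almost surely has no atom of mass greater than $1/2$. The dimension $\MDS(H)$ is the supremum of the $d$ for which such an $\bar x$ exists.
\end{definition}

The uniform distribution on a pseudo-cube qualifies, so $\DS(H)\le\MDS(H)$. We first show that when this dimension is small, some label can be guessed from the others.

\begin{lemma}\label{lem:prune}
Suppose $\MDS(H)<d$. Let $\bar x\in X^d$ and let $\pi$ be a Borel distribution concentrated on $H|_{\bar x}$. With probability at least $1/2$ over $y\sim\pi$, some $i$ has $\pi(\{y\}\mid y_{-i})>1/(4d)$.
\end{lemma}
\begin{proof}
Let $W_0$ be the Borel set of $y$ for which there is no such $i$, and suppose $\pi(W_0)>1/2$. Cycle through the directions $i\in[d]$ forever. At step $k$, in direction $i$, form $W_{k+1}$ by deleting from $W_k$ every $y$ with $\pi(W_k\mid y_{-i})<1/(2d)$. A line in direction $i$ is emptied by such a step at most once, and it then loses conditional mass less than $1/(2d)$. So the steps in each direction delete total mass at most $1/(2d)$, and $W=\bigcap_kW_k$ has positive measure.

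For all $y\in W$ and all $i$, we have $\pi(W\mid y_{-i})\ge1/(2d)$ and $\pi(\{y\}\mid y_{-i})\le1/(4d)$. Thus $\pi$ conditioned on $W$ shows that $\bar x$ is shattered in measure, a contradiction.
\end{proof}

Let $\mathcal R$ be the set of laws of $(x,h(x))$, over all $h\in H$ and all Borel distributions of $x$. It is an analytic set of distributions. A \emph{prior} is a Borel distribution concentrated on $\mathcal R$. We next learn on average over a known prior. As in Brukhim et al.~\cite{BCDMY}, we first find a short list of candidate labels for each point and then choose from the list.

\begin{lemma}\label{lem:bayes}
If $\MDS(H)<d$, then for every $\gamma>0$ there is an $m=m(d,\gamma)$ such that, for every prior, some measurable learner with $m$ examples has average error at most $2\gamma$.
\end{lemma}
\begin{proof}
Draw $P$ from the prior and then draw examples i.i.d.\ from $P$. A \emph{list rule} is a Borel map $L$ from a sample $S$ of fixed size and a point $x$ to a list of labels of bounded length. Let $q$ be the probability that a fresh example $(x,y)$ is \emph{missed}, meaning that $y\notin L(S,x)$. Start with the empty list, and improve it as follows while $q>\gamma$.

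Draw $S$ and $d$ more examples, and let $M$ be the event that all $d$ are missed. They are i.i.d.\ given $P$ and $S$, so $\mathbb P[M]\ge q^d$ by Jensen's inequality. Condition on $M$, which leaves the $d$ examples exchangeable. Apply Lemma~\ref{lem:prune} to the law of their labels given $S$ and their points. By symmetry, with probability at least $1/(2d)$ the last label is an atom of mass greater than $1/(4d)$ in its conditional law given the rest of the data. There are fewer than $4d$ such atoms, and they are Borel functions of the rest of the data. Treat the last point as the test point and add these atoms to the list. This uses $d-1$ more examples and lowers $q$ by at least $\gamma^d/(2d)$. After at most $2d/\gamma^d$ rounds we have $q\le\gamma$, with sample size and list length bounded in terms of $d$ and $\gamma$.

Now draw $n=\lceil n_0(d,\gamma)/\gamma\rceil$ more examples, and let $J\subseteq[n]$ index those that are not missed. Let $F$ be the set of labelings of $(x_j)_{j\in J}$ by members of $H$ that stay within the lists. It is finite, with DS dimension less than $d$. If we code each label by its position in the list, there are finitely many possible pairs $(J,F)$. Which pair occurs is universally measurable, since membership in $F$ is an analytic condition. For each pair, fix a leave-one-out predictor with at most $\max(n_0,\gamma|J|)\le\gamma n$ mistakes, using Lemma~\ref{lem:finite}.

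Predict label $i$ from the other examples by acting as though $i\in J$. On average over $i\in[n]$, the probability that $i\in J$ and the prediction is wrong is at most $\gamma$. So this bound holds for some fixed $i$. Placing the test point in that position gives average error at most $2\gamma$.
\end{proof}

It remains to remove the prior. Mokobodzki proved that under CH there is a \emph{medial limit}~\cite{Meyer}. This is a linear functional $\med$ on bounded real sequences that lies between $\liminf$ and $\limsup$ and has the following property. If the functions $g_k$ on a Polish space are universally measurable and uniformly bounded, then $\med_k g_k$ is universally measurable and $\int\med_k g_k\,dP=\med_k\int g_k\,dP$ for every Borel distribution $P$.

We also use Choquet's theorem~\cite[Theorem 30.13]{Kechris}. Suppose a bounded monotone set function $c$ on a Polish space is continuous along increasing unions, and its value on each compact set is the infimum of its values on open supersets. Then its value on an analytic set is the supremum of its values on compact subsets. Combining medial limits with capacities is a technique due to Mokobodzki; see~\cite{DM}.

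\begin{lemma}\label{lem:minimax}
Assume a medial limit exists. If every prior admits a measurable learner with $m$ examples and average error at most $\gamma$, then one measurable learner with $m$ examples has expected error at most $2\gamma$ for every $P\in\mathcal R$.
\end{lemma}
\begin{proof}
By Borel injections, regard $X$ and $Y$ as Borel subsets of $\Omega=\{0,1\}^{\mathbb N}$. A \emph{rule} $\phi$ is a universally measurable map from samples and test points in $(\Omega^2)^m\times\Omega$ to distributions on $\Omega$. For a distribution $P$ on $\Omega^2$, let $R_j(\phi,P)$ be the probability that a prediction drawn from $\phi$ differs from the true label within the first $j$ bits. Given rules $\phi_k$, take the medial limit of the mass they give to each clopen set. This defines a rule $\phi$ with $R_j(\phi,P)=\med_kR_j(\phi_k,P)$.

Fix $j$. For a set $\mathcal M$ of distributions, let $c(\mathcal M)=\inf_\phi\sup_{P\in\mathcal M}R_j(\phi,P)$, with $c(\emptyset)=0$. This is monotone. If $\mathcal M_k$ increases to $\mathcal M$, then the medial limit of rules that are within $1/k$ of optimal for $\mathcal M_k$ shows that $c(\mathcal M)=\sup_kc(\mathcal M_k)$.

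Let $\mathcal M$ be compact and nonempty. For a continuous rule, $R_j(\phi,\cdot)$ is continuous, so the minimax theorem~\cite{Sion} gives
\[c(\mathcal M)\le\inf_{\phi\text{ continuous}}\ \max_{P\in\mathcal M}R_j(\phi,P)=\max_{\pi}\ \inf_{\phi\text{ continuous}}\int R_j(\phi,P)\,d\pi(P),\]
where $\pi$ ranges over distributions on $\mathcal M$. Only the law of the first $j$ predicted bits matters, and it can be approximated in $L^1$ by locally constant rules. So the last infimum does not change if it is taken over all rules, and it is then at most $c(\mathcal M)$. All three quantities are therefore equal.

This has two consequences. A nearly optimal continuous rule for $\mathcal M$ does nearly as well on an open superset, so Choquet's theorem applies to $c$. Also $c(\mathcal M)\le\gamma$ for every compact $\mathcal M\subseteq\mathcal R$, by hypothesis. Hence $c(\mathcal R)\le\gamma$.

For each $j$, choose $\phi_j$ with $R_j(\phi_j,\cdot)\le\gamma+1/j$ on $\mathcal R$, and let $\phi$ be their medial limit. Since $R_j$ increases with $j$, we get $R_j(\phi,\cdot)\le\gamma$ on $\mathcal R$ for every $j$. So a prediction drawn from $\phi$ is exactly right with probability at least $1-\gamma$. Let the learner output the bitwise majority of $\phi$, or a fixed label if this is not in $Y$. It errs only when $\phi$ gives the true label mass at most $1/2$, which has probability at most $2\gamma$.
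\end{proof}

\begin{theorem}\label{thm:char}
If a measurable class $H$ is measurably PAC learnable, then $\MDS(H)<\infty$. The converse holds if a medial limit exists, and in particular under CH.
\end{theorem}
\begin{proof}
Suppose a measurable learner achieves $\epsilon=\delta=1/9$ with $m$ examples, so that its expected error is always at most $2/9$. Suppose also that $d\ge2m$ points are shattered in measure. Let $D$ be uniform on them, and draw their labels from the shattering distribution. With probability at least $1/2$ the test point is not in the sample, and the learner then errs with probability at least $1/2$. By Fubini's theorem some target gives expected error at least $1/4$, a contradiction. The converse follows from Lemmas~\ref{lem:bayes} and~\ref{lem:minimax} and Markov's inequality.
\end{proof}

\section{Conclusion}

We have shown that the DS dimension does not characterize learning by measurable learners once there are uncountably many labels, and that for arbitrary learners ZFC cannot decide whether it does. The example is a continuous class of dimension one, and a version of it applies to real-valued regression. The characterization remains valid over discrete distributions and for measurable classes with countably many labels. Under CH, shattering in measure characterizes measurable learning for all measurable classes.

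Two questions remain. We do not know whether the converse in Theorem~\ref{thm:char} can be proved without a medial limit. Also, the sample size in Lemma~\ref{lem:bayes} is exponential in the dimension, and it would be interesting to know whether the linear dependence known for the DS dimension~\cite{Pabbaraju} carries over.

\begin{thebibliography}{99}

\bibitem{ADDST} J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H. Teng. Proper learnability and the role of unlabeled data. In \emph{ALT}, 2025.

\bibitem{AHKKV} I.~Attias, S.~Hanneke, A.~Kalavasis, A.~Karbasi, and G.~Velegkas. Optimal learners for realizable regression: PAC learning and online learning. In \emph{NeurIPS}, 2023.

\bibitem{BJ} T.~Bartoszy\'nski and H.~Judah. \emph{Set Theory: On the Structure of the Real Line}. A K Peters, 1995.

\bibitem{BHMSY} S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1:44--48, 2019.

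\bibitem{BMM} S.~Ben-David, F.~Mansouri, and A.~Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36(4):929--965, 1989.

\bibitem{BHMvHY} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel, and A.~Yehudayoff. A theory of universal learning. In \emph{STOC}, 2021.

\bibitem{BCDMY} N.~Brukhim, D.~Carmon, I.~Dinur, S.~Moran, and A.~Yehudayoff. A characterization of multiclass learnability. In \emph{FOCS}, 2022.

\bibitem{CFR} M.~J. de~Arruda Campos, G.~Fernandes, and V.~de~Oliveira Rodrigues. A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC. arXiv:2608.30246, 2026.

\bibitem{CL} K.~Ciesielski and M.~Laczkovich. Strong Fubini properties for measure and category. \emph{Fundamenta Mathematicae}, 178, 2003.

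\bibitem{DS} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.

\bibitem{DM} C.~Dellacherie and P.-A. Meyer. \emph{Probabilities and Potential C}. North-Holland, 1988.

\bibitem{FR} B.~Fish and L.~Reyzin. On the complexity of learning from label proportions. arXiv:2004.03515, 2020.

\bibitem{Freiling} C.~Freiling. Axioms of symmetry: throwing darts at the real number line. \emph{Journal of Symbolic Logic}, 51(1):190--200, 1986.

\bibitem{GT} J.~L. Gross and T.~W. Tucker. \emph{Topological Graph Theory}. Wiley, 1987.

\bibitem{HMZ} S.~Hanneke, S.~Moran, and Q.~Zhang. Universal rates for multiclass learning. In \emph{COLT}, 2023.

\bibitem{HY} S.~Hanneke and L.~Yang. Bandit learnability can be undecidable. In \emph{COLT}, 2023.

\bibitem{HLW} D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2):248--292, 1994.

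\bibitem{Kechris} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{LB} T.~Lechner and S.~Ben-David. Impossibility of characterizing distribution learning: a simple solution to a long-standing problem. arXiv:2304.08712, 2023.

\bibitem{Meyer} P.-A. Meyer. Limites m\'ediales, d'apr\`es Mokobodzki. In \emph{S\'eminaire de Probabilit\'es VII}. Springer, 1973.

\bibitem{Natarajan} B.~K. Natarajan. On learning sets and functions. \emph{Machine Learning}, 4:67--97, 1989.

\bibitem{Pabbaraju} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

\bibitem{Pestov} V.~Pestov. PAC learnability versus VC dimension: a footnote to a basic result of statistical learning. In \emph{IJCNN}, 2011.

\bibitem{Sion} M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\end{thebibliography}

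\end{document}
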